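# The Minimal Penalty for Piecewise Monotone Regression in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the partition in piecewise monotone regression by penalized least squares, under independent Gaussian noise with known variance $\sigma^2$. Minami (2020) analyzed a rule that also selects a bound on the variation of each piece, and asked whether these sieves can be dropped. We show that they can, and we determine how small the penalty may be. Suppose that partitions of $n$ points into $m$ pieces receive the penalty $c\sigma^2 m\log(en/m)$. For every $c>3\sqrt3$, the estimator adaptively attains the minimax rate over Minami's classes with three or more pieces. For every $0<c<3\sqrt3$, it is inconsistent along every sequence of signals with boundedly many pieces and bounded variation within the pieces. Letting the penalty depend on the changepoint positions cannot lower the constant on average when $1\ll m\ll n$. The same analysis shows that unimodal least squares has mean squared error $(1+3\sqrt3+o(1))\,\sigma^2n^{-1}\log n$ at a constant signal.

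**Keywords:** piecewise monotone function, isotonic regression, unimodal regression, model selection, minimal penalty

## 1 Introduction

Isotonic regression needs no tuning parameter, but this changes once the trend may drop at a few unknown positions. Every additional drop improves the fit, so drops have to be charged for. This paper determines the smallest admissible charge.

We observe
$$
y=\theta^*+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
$$
where $\theta^*\in\mathbb R^n$ is unknown and $\sigma>0$ is known. Throughout, monotone means nondecreasing.

**Definition 1.1.** Let $\mathcal P_m$ be the set of partitions of $[n]=\{1,\dots,n\}$ into $m$ nonempty intervals. For such a partition $\Pi$, let $K_\Pi^\uparrow$ be the cone of vectors that are monotone on each $A\in\Pi$. The *$m$-piecewise monotone* vectors are the elements of $\bigcup_{\Pi\in\mathcal P_m}K^\uparrow_\Pi$.

The projection $\hat\theta_\Pi$ of $y$ onto $K_\Pi^\uparrow$ is a separate isotonic regression on each piece. We study the estimator
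$$
\hat\theta=\hat\theta_{\hat\Pi},\qquad
\hat\Pi\in\operatorname*{argmin}_{\Pi}\big\{\|y-\hat\theta_\Pi\|^2+\mathrm{pen}(\Pi)\big\},\tag{1}
$$
where $\Pi$ ranges over all partitions into intervals and $\mathrm{pen}\ge0$ is deterministic.

Let $\tilde\Theta_n(m,\mathcal V)$ be the set of vectors with at most $m$ monotone pieces whose variations sum to at most $\mathcal V$. Minami (2020, Proposition 3.2) bounded the minimax mean squared error (MSE) on this class from below by a constant multiple of
$$
\Big(\frac{\sigma^2\mathcal V}{n}\Big)^{2/3}+\frac{\sigma^2m}{n}\log\frac{en}{m}.\tag{2}
$$
Here $3\le m\le n$, and we take $\mathcal V\le\sigma n$ because the estimator $y$ already has MSE $\sigma^2$.

For the upper bound, Theorem 5.1 of that paper modifies (1). It selects a bound on the variation of each piece from a discrete sieve, and it penalizes these bounds as well. The penalty carries a large constant. The resolution of the sieve also enters the risk bound, contributing a term of order $(\sigma^2m/n)^{2/3}$ when the pieces have equal lengths. Whether (1) itself is adaptive was left open (Sections 5 and 7.2 of that paper).

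### 1.1 Summary of theoretical results

Our results show how far that theorem can be improved. The sieve and the penalty on the variations can both be removed, and the remaining constant can be lowered to $3\sqrt3\approx5.196$ but no further.

**Claim 1.2.** Let $\mathrm{pen}(\Pi)=c\sigma^2|\Pi|\log(en/|\Pi|)$ with fixed $c>0$.

(a) If $c>3\sqrt3$, the MSE of (1) on $\tilde\Theta_n(m,\mathcal V)$ is at most a constant depending on $c$ times (2), for all $n,m,\mathcal V$.

(b) If $c=3\sqrt3$, this holds with an extra factor $\log(en)$.

(c) If $c<3\sqrt3$ and $m,\mathcal V,\sigma$ are fixed, the MSE stays bounded away from zero as $n\to\infty$, uniformly over the signals in $\tilde\Theta_n(m,\mathcal V)$.

The precise statements are Theorems 3.3 and 4.1. We also prove the following.

- The constant cannot be lowered, on average over $\mathcal P_m$ with $1\ll m\ll n$, by letting the penalty depend on the positions of the changepoints (Theorem 3.2).
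- The BIC-type penalty $c\sigma^2|\Pi|\log n$ with $0<c<2\sqrt3$ has MSE $n^{-c/(3\sqrt3)+o(1)}$ throughout $\tilde\Theta_n(m,\mathcal V)$, for fixed $m,\mathcal V,\sigma$. It attains the rate $n^{-2/3}$ when $c>2\sqrt3$ (Theorem 4.3).
- At a constant signal, we find the exact first-order risk of unimodal least squares, and of $m$-piecewise monotone least squares when $m=o(n)$ (Theorem 3.1).

### 1.2 Organization

Section 2 reviews earlier work. Section 3 states the lower bounds and explains the value of the constant. Section 4 gives the matching risk bounds, and Section 5 lists what remains open. Appendices A and B contain the proofs, and Appendix C states the known results that they use.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, $x_+=\max\{x,0\}$, and $\theta_A$ is the restriction of $\theta$ to $A$. For monotone $\theta_A$, put $\mathcal V(\theta_A)=\max_A\theta-\min_A\theta$. A *cut* at $t$ separates $t$ from $t+1$, and $\Pi\vee\Pi'$ is the partition that has the cuts of both $\Pi$ and $\Pi'$. Ties in minimization problems are broken by any fixed rule. We set
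$$
\gamma=3\sqrt3,\qquad \gamma_n=\gamma-\frac1{4\log(en)},\qquad \psi(m)=m\log\frac{en}{m}.
$$
The complexity of a vector is measured by
$$
T(\Pi,\theta)=\sum_{A\in\Pi}|A|^{1/3}\mathcal V(\theta_A)^{2/3},\qquad
\mathcal R(\theta)=\min_{\Pi:\ \theta\in K_\Pi^\uparrow}\big\{\sigma^2\psi(|\Pi|)+\sigma^{4/3}T(\Pi,\theta)\big\}.
$$
By Hölder's inequality, $\mathcal R(\theta)/n$ is at most (2) for $\theta\in\tilde\Theta_n(m,\mathcal V)$.

## 2 Related work

Risk bounds for isotonic regression were developed by Zhang (2002), Chatterjee, Guntuboyina and Sen (2015) and Bellec (2018), among others. At a constant signal its MSE is exactly $\sigma^2n^{-1}\sum_{i\le n}1/i$. This reflects a classical correspondence between convex minorants of random walks and cycles of random permutations, due to Sparre Andersen, Spitzer and Brunk. We use the version in Abramson and Pitman (2011).

Unimodal regression is the closest problem with an unknown cut. Bellec (2018), Chatterjee and Lafferty (2019) and Flammarion, Mao and Rigollet (2019) proved bounds of order $\sigma^2n^{-1}\log n$ at constant signals. Gao, Han and Zhang (2020) found the minimax rates for unimodal step functions. These results concern orders of magnitude, and to our knowledge the leading constant has not been determined. Chatterjee and Lafferty also obtain the rate $n^{-2/3}$ without logarithms by truncating the fit near the range of the signal. Our Lemma A.2 has a similar purpose, but must preserve the constant attached to the cuts.

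Minimal penalties were introduced by Birgé and Massart (2001, 2007) for selection among linear models; see Arlot (2019) for a survey. For piecewise constant fits, their theory shows that $c\sigma^2\log n$ per piece suffices for any $c>2$ and large $n$. For monotone pieces and a constant signal, the usual combination of Gaussian concentration and a union bound gives the upper constant $(1+\sqrt2)^2\approx5.83$. Fitting isolated extreme observations gives the lower constant $2$. Most of this gap is on the lower side, and closing it is our main task.

Our lower bound borrows two ideas. The first is to find a supercritical tree of favorable events after grouping scales, as is done for maxima of branching random walks (Biggins, 1976; Kistler, 2015). The second is to strengthen a weak second moment estimate by concentration (Frieze, 1990).

## 3 Lower bounds

### 3.1 Exact risk at a constant signal

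We first measure how much pure noise a given number of monotone pieces can fit.

**Theorem 3.1.** Let $\theta^*$ be a constant vector.

(i) Let $\hat\theta^{(m)}$ be the least squares estimator over $m$-piecewise monotone vectors. Uniformly in $m\ge2$, as $n/m\to\infty$,
$$
\mathbb E\|\hat\theta^{(m)}-\theta^*\|^2=(1+o(1))\,\sigma^2\Big\{\log n+3\sqrt3\,(m-1)\log\frac nm\Big\}.
$$
For fixed $\eta\in(0,1/2]$, the same holds if only pieces with lengths in $[(1-\eta)n/m,(1+\eta)n/m]$ are allowed.

(ii) The least squares estimator $\hat\theta^{\rm uni}$ over unimodal vectors satisfies
$$
\mathbb E\|\hat\theta^{\rm uni}-\theta^*\|^2=(1+3\sqrt3+o(1))\,\sigma^2\log n .
$$

In each case, the ratio of the squared loss to its expectation tends to one in probability.

In particular, forcing the pieces to have nearly equal lengths does not reduce the overfitting to first order.

Here is an informal explanation of the constant. Cut $N$ noise variables at a fixed position near the middle and fit each side monotonically. The fit has about $\frac12\log N$ positive blocks before the cut and about as many negative blocks after it. Their lengths are spread over all scales, and each block contributes about $\sigma^2$ to the squared norm.

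Suppose that these blocks are $\alpha$ times as numerous and $\alpha$ times as high as usual. They then contribute $\alpha^3\sigma^2\log N$, and this event has probability about
$$
N^{-1+\alpha(3-\alpha^2)/2}.
$$
With $N$ cuts to choose from, the largest feasible value should be $\alpha=\sqrt3$, which gives $\alpha^3=3\sqrt3$. The difficulty is that nearby cuts share most of their blocks. Proposition A.3 shows that this dependence does not change the leading term.

### 3.2 Lower bounds for penalized selection

The next result places no condition on the form of the penalty.

**Theorem 3.2.** For every $\epsilon>0$ there is $L_\epsilon$ with the following property. For any $\mathrm{pen}\ge0$, any constant $\theta^*$ and any $2\le m\le n/L_\epsilon$, the estimator (1) satisfies
$$
\mathbb E\|\hat\theta-\theta^*\|^2+\frac1{|\mathcal P_m|}\sum_{\Pi\in\mathcal P_m}\mathrm{pen}(\Pi)\ \ge\ (3\sqrt3-\epsilon)\,\sigma^2(m-1)\log\frac nm .
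$$

An estimator that attains (2) on all classes has expected squared loss $O(\sigma^2\log n)$ at a constant signal. If it has the form (1), its average penalty on $\mathcal P_m$ must therefore be at least $(3\sqrt3-o(1))\sigma^2\psi(m)$ whenever $m\to\infty$ and $m/n\to0$.

For the penalty $c\sigma^2\psi$, the failure extends to every signal of low complexity.

**Theorem 3.3.** Let $\mathrm{pen}(\Pi)=c\sigma^2\psi(|\Pi|)$ with $0<c<3\sqrt3$. There are $\delta_c>0$ and $n_c$, depending only on $c$, such that for all $n\ge n_c$ and all $\theta^*\in\mathbb R^n$,
$$
\frac1n\mathbb E\|\hat\theta-\theta^*\|^2\ \ge\ \delta_c\,\sigma^2-\frac{9\,\mathcal R(\theta^*)}n .
$$

## 4 Risk bounds for selection without sieves

### 4.1 An oracle inequality

The rule (1) succeeds as soon as the constant reaches $3\sqrt3$.

**Theorem 4.1.** Let $\mathrm{pen}(\Pi)=c\sigma^2\psi(|\Pi|)$ with $c\ge3\sqrt3$, and put $\Lambda=c/(c-\gamma_n)$. For every $n$ and every $\theta^*\in\mathbb R^n$,
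$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\inf_{\theta\in\mathbb R^n}\big\{4\Lambda^2\|\theta-\theta^*\|^2+7c\Lambda\,\mathcal R(\theta)\big\}.
$$
Here $\Lambda\le c/(c-3\sqrt3)$ if $c>3\sqrt3$, and $\Lambda=12\sqrt3\log(en)$ if $c=3\sqrt3$.

Taking $\theta=\theta^*$ gives parts (a) and (b) of Claim 1.2 and answers Minami's question. No length or growth condition is needed. The estimator also adapts to step functions, because $\mathcal R(\theta)\le\sigma^2\psi(k)$ when $\theta$ has $k$ constant pieces.

Theorems 3.3 and 4.1 together give the following.

**Corollary 4.2.** Fix $m,\mathcal V,\sigma$ and $c>0$, and let $\theta^*_n\in\tilde\Theta_n(m,\mathcal V)$ be any sequence of signals. With the penalty $c\sigma^2\psi(|\Pi|)$, the MSE of (1) at $\theta_n^*$ tends to zero if and only if $c\ge3\sqrt3$.

This estimator can be computed by standard methods. Prefix isotonic regression (Stout, 2008) gives the residual sums of squares of all intervals in $O(n^2)$ operations. Dynamic programming (Auger and Lawrence, 1989) then finds the best partition of every size in $O(n^3)$ operations.

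### 4.2 BIC-type penalties

If every piece is charged the same multiple of $\log n$, a constant that is too small changes the exponent of the rate.

**Theorem 4.3.** Fix $m\ge1$, $\mathcal V\ge0$, $\sigma>0$ and $c>0$, and let $\mathrm{pen}(\Pi)=c\sigma^2|\Pi|\log n$. Uniformly over $\theta^*\in\tilde\Theta_n(m,\mathcal V)$,
$$
\frac1n\mathbb E\|\hat\theta-\theta^*\|^2=
\begin{cases}
n^{-c/(3\sqrt3)+o(1)} & \text{if } c<2\sqrt3,\\[2pt]
O(n^{-2/3}) & \text{if } c>2\sqrt3 .
\end{cases}
$$

For example, $c=2$ gives the exponent $0.384\ldots$ and $c=3$ gives $0.577\ldots$. Both fall short of $2/3$, even when the signal is monotone.

## 5 Discussion

Selecting the partition alone suffices for adaptive piecewise monotone regression. The penalty must, however, be larger than for piecewise constant regression, because a single cut lets a monotone fit follow the noise at every scale around it.

Three questions remain. First, we do not know whether the extra logarithm at $c=3\sqrt3$ is necessary. Second, our lower bounds are asymptotic, and lower-order terms may matter at practical sample sizes. The analogy with branching random walks suggests a correction $-\frac92\log\log N$ in Proposition A.3, which we have not proved. Third, our arguments use Gaussian noise of known variance, and we make no claim outside that setting.

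## Appendix A. Proofs in Section 3

By scaling, we take $\sigma=1$ in all proofs.

### A.1 Preliminaries

Put $\Phi(z,v)=2\langle z,v\rangle-\|v\|^2$. For $z\in\mathbb R^N$, let $\hat z$ be its isotonic regression, and define
$$
Q^+(z)=\sum_i(\hat z_i)_+^2,\qquad Q^-(z)=\sum_i(-\hat z_i)_+^2,\qquad Q=Q^++Q^-.
$$
Since $\hat z$ is a projection onto a cone, $\langle z,v\rangle\le\langle\hat z,v\rangle$ for every monotone $v$. Equality holds if $v$ is constant on each maximal constant block of $\hat z$, because $\hat z$ is the average of $z$ on each such block. It follows that
$$
Q^+(z)=\max_{v\text{ monotone},\ v\ge0}\Phi(z,v),\qquad Q^-(z)=\max_{v\text{ monotone},\ v\le0}\Phi(z,v).\tag{3}
$$
Padding $v$ with zeros gives the *extension property*: $Q^+$ does not decrease when $z$ is extended to the left, and $Q^-$ does not decrease when $z$ is extended to the right.

Let $S$ range over the suffixes of $[N]$, including $\emptyset$ and $[N]$. We have $\sum_{i\in S}(z_i-x)\le\sum_i(\hat z_i-x)_+$, with equality for $S=\{i:\hat z_i>x\}$. Integrating, and arguing symmetrically for $Q^-$, we get
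$$
Q^+(z)=2\int_0^\infty\max_S\sum_{i\in S}(z_i-x)\,dx,\qquad
Q^-(z)=2\int_0^\infty\max_S\sum_{i\notin S}(-z_i-x)\,dx.\tag{4}
$$

The noise fitted by a partition is
$$
G(\Pi)=\max_{v\in K_\Pi^\uparrow}\Phi(\xi,v)=\sum_{A\in\Pi}Q(\xi_A).
$$
If $\theta^*$ is constant, then
$$
\|\hat\theta_\Pi-\theta^*\|^2=G(\Pi),\qquad \|y-\hat\theta_\Pi\|^2=\|\xi\|^2-G(\Pi).\tag{5}
$$

Let $a_N(r)=\prod_{i=1}^N(r+i-1)/i$. Then $\sum_{N\ge0}a_N(r)u^N=(1-u)^{-r}$, and $a_N(r)\sim N^{r-1}/\Gamma(r)$ for fixed $r>0$. A standard normal variable $g$ has $\mathbb Ee^{g^2/3}=\sqrt3$. Hence Lemma C.1 gives, for $z\sim N(0,I_N)$,
$$
\mathbb EQ^\pm(z)=\frac12\sum_{i\le N}\frac1i,\qquad
\mathbb Ee^{Q(z)/3}=a_N(\sqrt3),\qquad
\mathbb Ee^{Q^\pm(z)/3}=a_N\Big(\frac{1+\sqrt3}2\Big).\tag{6}
$$

Finally, $\max\{|\Pi|,|\Pi'|\}\le|\Pi\vee\Pi'|\le|\Pi|+|\Pi'|$, so
$$
\psi(|\Pi\vee\Pi'|)\le\psi(|\Pi|)+\psi(|\Pi'|).\tag{7}
$$

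### A.2 Uniform upper bounds

**Lemma A.1.** The variable $R=\max_\Pi\{G(\Pi)-\gamma_n\psi(|\Pi|)\}$ satisfies $\mathbb ER\le7$. Moreover, for $2\le m\le n$,
$$
\mathbb E\max_{\Pi\in\mathcal P_m}G(\Pi)\le\log(en)+\gamma(m-1)\log\frac{6n}m.\tag{8}
$$

*Proof.* By (6) and independence across pieces, $\sum_{\Pi\in\mathcal P_m}\mathbb Ee^{G(\Pi)/3}$ is the coefficient of $u^n$ in $((1-u)^{-\sqrt3}-1)^m$. This series has nonnegative coefficients. For $0<u<1$, Bernoulli's inequality gives $(1-u)^{-\sqrt3}-1\le\sqrt3\,u(1-u)^{-\sqrt3}$.

For $m<n$, take $u=1-m/n$, so that $u^{m-n}\le e^m$. Then
$$
\sum_{\Pi\in\mathcal P_m}\mathbb Ee^{G(\Pi)/3}\le(\sqrt3e)^m(n/m)^{\sqrt3m}=\big(\sqrt3e^{1-\sqrt3}\big)^me^{\gamma\psi(m)/3}.
$$
For $m=n$ the left side is $3^{n/2}$, and the bound still holds.

We have $\gamma\psi(m)\le\gamma_n\psi(m)+m/4$ and $\sqrt3e^{13/12-\sqrt3}<10/11$. Summing over $m$ gives $\mathbb Ee^{R/3}\le10$. By Jensen's inequality, $\mathbb ER\le3\log10<7$.

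To prove (8), write $\Pi=(A_1,\dots,A_m)$ and $G'(\Pi)=G(\Pi)-Q^-(\xi_{A_1})-Q^+(\xi_{A_m})$. The extension property gives $G(\Pi)\le Q(\xi)+G'(\Pi)$, and $\mathbb EQ(\xi)\le\log(en)$.

Put $r=\sqrt3(m-1)$. By (6), each end piece contributes the generating function $(1-u)^{-(1+\sqrt3)/2}$ to the exponential moment of $G'$, and each other piece contributes $(1-u)^{-\sqrt3}$. Allowing empty pieces only increases the sum, so
$$
\sum_{\Pi\in\mathcal P_m}\mathbb Ee^{G'(\Pi)/3}\le a_n(r+1)=\sum_{j=0}^na_j(r)\le u^{-n}(1-u)^{-r}.
$$
At $u=n/(n+r)$, the right side is at most $(e+en/r)^r\le(6n/m)^r$. Jensen's inequality gives (8). ∎

The next lemma carries this bound from constant signals to piecewise monotone signals without changing the coefficient $\gamma_n$.

**Lemma A.2.** Fix $\Pi_0$, $\theta\in K_{\Pi_0}^\uparrow$ and $\beta>0$. There is a random variable $W$ with $\mathbb EW\le7+6\beta^{2/3}T(\Pi_0,\theta)$ such that, for all $\Pi$ and all $u\in K_\Pi^\uparrow$,
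$$
2\langle\xi,u-\theta\rangle\le\beta\|u-\theta\|^2+\beta^{-1}\big\{\gamma_n\psi(|\Pi|)+\gamma_n\psi(|\Pi_0|)+W\big\}.\tag{9}
$$

*Proof.* It suffices to treat $\beta=1$, since the general case follows by applying this case to $\beta u$ and $\beta\theta$.

**Step 1: Decomposition into levels.** For an interval $B$ contained in a piece of $\Pi_0$, define
$$
f_B(x)=\max_{S\text{ suffix of }B}\ \sum_{i\in B}\big(1_{\{i\in S\}}-1_{\{\theta_i>x\}}\big)(\xi_i+\theta_i-x).
$$
Choosing $S=\{i\in B:\theta_i>x\}$ shows that $f_B\ge0$. For each coordinate,
$$
2\xi_i(u_i-\theta_i)-(u_i-\theta_i)^2=2\int_{\mathbb R}\big(1_{\{u_i>x\}}-1_{\{\theta_i>x\}}\big)(\xi_i+\theta_i-x)\,dx.
$$
Since $u$ is monotone on each piece of $\Pi\vee\Pi_0$, we obtain
$$
\Phi(\xi,u-\theta)\le2\sum_{B\in\Pi\vee\Pi_0}\int_{\mathbb R}f_B(x)\,dx.
$$

**Step 2: Separating the cuts from the signal.** Fix $B\in\Pi\vee\Pi_0$, and let $A\in\Pi_0$ contain $B$.

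For $x\ge\max_B\theta$, we have $f_B(x)\le\max_S\sum_{i\in S}\{\xi_i-(x-\max_B\theta)\}$. By (4), these levels contribute at most $Q^+(\xi_B)$. Symmetrically, the levels $x<\min_B\theta$ contribute at most $Q^-(\xi_B)$.

Now let $x\in[\min_B\theta,\max_B\theta)$. Points of $A$ to the left of $B$ have $\theta_i\le x$, and points to its right have $\theta_i>x$. Adding all the latter points to a suffix of $B$ gives a suffix of $A$ with the same value of the sum. Thus $f_B(x)\le f_A(x)$.

For fixed $A$, the intervals $[\min_B\theta,\max_B\theta)$ are disjoint. Therefore
$$
\Phi(\xi,u-\theta)\le G(\Pi\vee\Pi_0)+H,\qquad H=2\sum_{A\in\Pi_0}\int_{\min_A\theta}^{\max_A\theta}f_A(x)\,dx,
$$
where $H$ does not depend on $\Pi$ or $u$. By the definition of $R$ and (7), inequality (9) holds with $W=R+H$.

**Step 3: The mean of $H$.** Fix $A$ with $V=\mathcal V(\theta_A)>0$, and let $\delta>0$. The variable $f_A(x)$ is the larger of the maxima of two random walks. They start at the place where $\theta_A$ crosses $x$ and move in opposite directions, with steps $\pm\xi_i-|\theta_i-x|$.

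Let $N(x)=|\{i\in A:|\theta_i-x|\le\delta\}|$. These indices come first in each walk and have nonpositive drift. All later steps have drift below $-\delta$. Applying Lemma C.3 to the two parts of each walk gives
$$
\mathbb Ef_A(x)\le2\sqrt{N(x)/\pi}+1/\delta .
$$
Since $\int N(x)\,dx\le2\delta|A|$, the Cauchy–Schwarz inequality bounds the contribution of $A$ to $\mathbb EH$ by
$$
4\sqrt{2\delta|A|V/\pi}+2V/\delta.
$$
For $\delta=(V/|A|)^{1/3}$, this is less than $6|A|^{1/3}V^{2/3}$. Summing over $A$ and using $\mathbb ER\le7$ completes the proof. ∎

### A.3 The gain from a single cut

For $z\in\mathbb R^N$ and $s\in\{+1,-1\}$, define
$$
X_s(z)=\max_{1\le t<N}\big\{Q^+(z_1,\dots,z_t)+Q^-(sz_{t+1},\dots,sz_N)\big\}.
$$
The sign $s=+1$ corresponds to a drop and $s=-1$ to a mode. Let $\mu_s(N)=\mathbb EX_s(z)$ for $z\sim N(0,I_N)$.

**Proposition A.3.** For both signs, $\mu_s(N)=(\gamma+o(1))\log N$ as $N\to\infty$.

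We begin with a large deviation estimate for one side of a cut. The bounds on the entries of $v$ will allow us to join vectors from different scales.

**Lemma A.4.** For every $\kappa\in(0,\gamma)$ there is $\delta>0$ such that the following holds for all large $L$ and all $L/3\le N\le L$. If $z\sim N(0,I_N)$, then with probability at least $L^{-1/2+\delta}$ there is $v\in\mathbb R^N$ with
$$
4/\sqrt L\le v_1\le\dots\le v_N\le4,\qquad\Phi(z,v)\ge\frac\kappa2\log L .
$$

*Proof.* Choose $\alpha\in(1,\sqrt3)$ with $\alpha^3>\kappa$. Put $\lambda=(1-\alpha^{-2})/2$ and $\rho=\mathbb Ee^{\lambda g_+^2}=(1+\alpha)/2$. In the representation of Lemma C.1,
$$
Q^+=\sum_{j\le k}(g_j)_+^2,\qquad\max_i\hat z_i=\max_{j\le k}\frac{g_j}{\sqrt{\ell_j}},\qquad\sum_iz_i=\sum_{j\le k}\sqrt{\ell_j}\,g_j .
$$

Let $\tilde{\mathbb P}$ have density $e^{\lambda Q^+}/a_N(\rho)$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, a permutation with $k$ cycles has probability $\rho^k/(N!\,a_N(\rho))$. Given the permutation, the $g_j$ are independent with density $e^{\lambda x_+^2}\varphi(x)/\rho$, where $\varphi$ is the standard normal density. Direct integration gives
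$$
\tilde{\mathbb E}(g_1)_+^2=\frac{\alpha^3}{2\rho},\qquad
\tilde{\mathbb E}|g_1|=\frac{1+\alpha^2}{\rho\sqrt{2\pi}},\qquad
\tilde{\mathbb P}(g_1>x)\le\frac\alpha{2\rho}e^{-x^2/6}\quad(x\ge0).
$$

The generating function of $k$ is $\tilde{\mathbb E}r^k=a_N(\rho r)/a_N(\rho)$. So $k$ is distributed as a sum of independent Bernoulli variables with means $\rho/(\rho+i-1)$, $i\le N$, and $k/\log N\to\rho$ in $\tilde{\mathbb P}$-probability. By the law of large numbers,
$$
Q^+/\log N\to\alpha^3/2\quad\text{in $\tilde{\mathbb P}$-probability}.
$$

There are $\binom N\ell(\ell-1)!$ possible cycles of length $\ell$. The expected number that occur under $\tilde{\mathbb P}$ is therefore $(\rho/\ell)\,a_{N-\ell}(\rho)/a_N(\rho)$. This is at most $\rho/\ell$ because $\rho\ge1$. Consequently,
$$
\tilde{\mathbb P}\big(\max_i\hat z_i>3\big)\le\frac{\sqrt3}2\sum_{\ell\ge1}\frac{e^{-3\ell/2}}\ell<\frac14,\qquad
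\tilde{\mathbb E}\Big|\sum_iz_i\Big|\le\frac4{\sqrt{2\pi}}\sum_{\ell\le N}\ell^{-1/2}<\frac{13}4\sqrt N .
$$

For fixed $\epsilon>0$ and large $N$, the event
$$
E=\Big\{\max_i\hat z_i\le3,\quad\Big|\sum_iz_i\Big|\le13\sqrt N,\quad\Big|\frac{Q^+}{\log N}-\frac{\alpha^3}2\Big|\le\epsilon\Big\}
$$
thus has $\tilde{\mathbb P}(E)\ge1/4$. Undoing the change of measure gives
$$
\mathbb P(E)\ge\tfrac14a_N(\rho)N^{-\lambda(\alpha^3/2+\epsilon)}=N^{-1/2+\alpha(3-\alpha^2)/4-\lambda\epsilon+o(1)}.
$$
Choose $\epsilon$ so small that $\lambda\epsilon<\alpha(3-\alpha^2)/4$ and $\alpha^3/2-\epsilon>\kappa/2$. Then $\mathbb P(E)\ge L^{-1/2+\delta}$ for some $\delta>0$ and all large $L$.

On $E$, take $v_i=(\hat z_i)_++4/\sqrt L$. For $L\ge16$ its entries lie in the required range, and
$$
\Phi(z,v)=Q^++\frac8{\sqrt L}\sum_iz_i-\frac8{\sqrt L}\sum_i(\hat z_i)_+-\frac{16N}L\ \ge\ Q^+-8\sqrt{Q^+}-120 .
$$
This exceeds $(\kappa/2)\log L$ for large $L$. ∎

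*Proof of Proposition A.3.* For each fixed $t$, the variable inside the maximum has the same law for both signs. The estimate of $G'$ in Lemma A.1 with $m=2$ therefore gives $\mu_s(N)\le\gamma\log(3N)$.

For the lower bound, fix $\kappa\in(0,\gamma)$ and take $\delta$ from Lemma A.4. Fix a large multiple $L$ of $3$ such that the lemma applies and
$$
b=L/3,\qquad p=L^{-1+2\delta}\qquad\text{satisfy}\qquad bp\ge2 .
$$

**Step 1: One scale.** Let $J=\{b+1,\dots,2b\}$, and let $\zeta\sim N(0,I_L)$. For $j\in J$, apply Lemma A.4 to the independent vectors $(\zeta_1,\dots,\zeta_{j-1})$ and $-s(\zeta_L,\dots,\zeta_{j+1})$. With probability at least $p$, there are numbers $v_i$, $i\ne j$, with
$$
\begin{gathered}
4/\sqrt L\le v_1\le\dots\le v_{j-1}\le4,\qquad-4\le v_{j+1}\le\dots\le v_L\le-4/\sqrt L,\\
\sum_{i<j}(2\zeta_iv_i-v_i^2)+\sum_{i>j}(2s\zeta_iv_i-v_i^2)\ge\kappa\log L .
\end{gathered}\tag{10}
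$$
Gaussian measure has no atoms. We can therefore choose a Borel set $E_j\subset\mathbb R^L$ of measure exactly $p$ on which such numbers exist, and whose definition does not involve coordinate $j$.

**Step 2: Joining the scales.** Suppose that $N=L^D$. A word $w\in J^D$ defines intervals $[N]=I_0\supset I_1\supset\dots\supset I_D=\{t\}$ as follows: split $I_k$ into $L$ equal cells and let $I_{k+1}$ be cell number $w_{k+1}$.

Let $\zeta(I_k)\in\mathbb R^L$ list the sums of $z$ over these cells, each divided by $|I_{k+1}|^{1/2}$. This is a standard Gaussian vector. Call $w$ *good* if
$$
\zeta(I_k)\in E_{w_{k+1}}\quad(0\le k<D)\qquad\text{and}\qquad z_t\ge0 .
$$
The condition at level $k$ involves only the coordinates in $I_k\setminus I_{k+1}$. Hence each word is good with probability $p^D/2$.

Suppose that $w$ is good. On cell $i\ne w_{k+1}$ of $I_k$, set $u=v_i|I_{k+1}|^{-1/2}$, where $v$ satisfies (10) for $\zeta(I_k)$. Set $u_t=4$. On $I_k\setminus I_{k+1}$ we then have
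$$
4|I_k|^{-1/2}\le|u|\le4|I_{k+1}|^{-1/2}.
$$
Thus $|u|$ is nondecreasing as we approach $t$ from either side. So $u$ is nonnegative and monotone on $\{1,\dots,t\}$, and nonpositive and monotone on $\{t+1,\dots,N\}$.

Insert these two parts of $u$ into (3). By (10), each level contributes at least $\kappa\log L$, while the point $t$ contributes at least $-16$. Hence the existence of a good word implies
$$
X_s(z)\ge\kappa\log N-16 .\tag{11}
$$

**Step 3: Existence of a good word.** Let $Y$ be the number of good words, so that $\mathbb EY=(bp)^D/2$.

Consider two words whose longest common prefix has length $k<D$. Discard their conditions at level $k$ and their final sign conditions. The $k$ shared conditions involve only coordinates outside $I_k$. The remaining conditions of the two words involve two different cells of $I_k$. By independence, both words are good with probability at most $p^{k+2(D-k-1)}$.

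There are at most $b^{2D-k}$ such ordered pairs. Including the pairs of equal words as the term $k=D$, we find
$$
\mathbb EY^2\le p^{-2}\sum_{k=0}^D(bp)^{2D-k}\le2p^{-2}(bp)^{2D}.
$$
Therefore (11) holds with probability at least $(\mathbb EY)^2/\mathbb EY^2\ge p^2/8$, which does not depend on $D$.

**Step 4: Concentration.** By (3), $\sqrt{X_s}$ is a maximum of norms of projections onto closed convex cones, so it is $1$-Lipschitz. Lemma C.2 and Step 3 give, for large $D$,
$$
\sqrt{\mu_s(N)}\ge\mathbb E\sqrt{X_s}\ge\sqrt{\kappa\log N-16}-\sqrt{2\log(8/p^2)} .
$$
By the extension property, $\mu_s$ is nondecreasing. Rounding a general $N$ down to a power of $L$ yields $\liminf\mu_s(N)/\log N\ge\kappa$. Now let $\kappa\uparrow\gamma$. ∎

### A.4 Proof of Theorem 3.1

(i) By (5), the loss is the maximum of $G(\Pi)$ over the allowed partitions. The upper bound is (8).

For the lower bound, fix $\eta\in(0,1/2]$ and put $h=\lfloor\eta n/m\rfloor$. The windows
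$$
I_j=\lfloor jn/m\rfloor+[h]\quad(0\le j<m),\qquad I_m=n-h+[h]
$$
are disjoint. For $1\le j<m$, place a cut in $I_j$ at a position attaining $X_{+1}(\xi_{I_j})$. The pieces of the resulting partition $\Pi$ have lengths within $h$ of $n/m$, so $\Pi$ is allowed.

Define $v$ on these windows by the corresponding maximizers in (3). On $I_0$ and $I_m$, use the maximizers for $Q^-(\xi_{I_0})$ and $Q^+(\xi_{I_m})$. Set $v=0$ elsewhere. Then $v\in K_\Pi^\uparrow$, and (6) gives
$$
\mathbb EG(\Pi)\ge\mathbb E\Phi(\xi,v)\ge\log h+(m-1)\mu_{+1}(h).
$$
Here $\log h=\log n-\log m+O_\eta(1)$, and $\log m\le m-1=o((m-1)\log(n/m))$. Proposition A.3 now gives the claim.

(ii) A vector is unimodal if and only if, for some $1\le t<n$, it is nondecreasing on $\{1,\dots,t\}$ and nonincreasing on $\{t+1,\dots,n\}$. So the loss is
$$
\max_t\big\{Q(\xi_1,\dots,\xi_t)+Q(-\xi_{t+1},\dots,-\xi_n)\big\}.
$$
By the extension property, this is at most $Q^-(\xi)+X_{-1}(\xi)+Q^+(-\xi)$. The construction in (i) with $m=2$, with the sign of the noise reversed after the cut, shows that it is at least $Q^-(\xi_{I_0})+X_{-1}(\xi_{I_1})+Q^+(-\xi_{I_2})$. Both bounds have mean $(1+\gamma+o(1))\log n$.

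In each case the square root of the loss is $1$-Lipschitz in $\xi$, so its variance is at most one by Lemma C.2. Since the expected loss diverges, the ratio of the loss to its mean tends to one in probability. ∎

### A.5 Proof of Theorem 3.2

To handle arbitrary penalties, we need a partition that overfits and is nevertheless uniformly distributed.

**Lemma A.5.** For every $\epsilon>0$ there is $L_\epsilon$ such that the following holds for $2\le m\le n/L_\epsilon$. There is a random partition $\Pi^\circ$, depending on $\xi$ and on auxiliary randomness, that is uniformly distributed on $\mathcal P_m$ and satisfies
$$
\mathbb EG(\Pi^\circ)\ge(\gamma-\epsilon)(m-1)\log(n/m).
$$

*Proof.* Fix $\eta\in(0,1/4)$, and put $\ell=\lfloor\eta n/m\rfloor$ and $h=\lfloor\eta\ell\rfloor$. Divide the set $[n-1]$ of possible cuts into consecutive blocks of length $\ell$, leaving a remainder of fewer than $\ell$ points. For a block $B$, let
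$$
M_B=\max_{t\in B}\big\{Q^+(\xi_{t-h+1},\dots,\xi_t)+Q^-(\xi_{t+1},\dots,\xi_{t+h})\big\},
$$
where indices are read cyclically within $B$. Let $\tau_B$ be a maximizer, chosen uniformly at random if there are several.

By the extension property, $M_B$ is at least the value of $X_{+1}$ on the first $h$ coordinates of $B$. Hence $\mathbb EM_B\ge\mu_{+1}(h)$. Rotating $\xi_B$ preserves its law and the value $M_B$, and it rotates $\tau_B$. So $\tau_B$ is uniform on $B$ and independent of $M_B$. The pairs $(\tau_B,M_B)$ are independent across blocks.

Independently, draw a uniform subset of $[n-1]$ of size $m-1$. In each block $B$ that contains exactly one of its points, move that point to $\tau_B$. Given the numbers of points in the blocks, this replaces independent uniform points by independent uniform points. The resulting set is therefore still uniform, and we take it as the set of cuts of $\Pi^\circ$.

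A given point of the original subset falls in the remainder, or shares its block with another point, with probability at most $(m-1)\ell/(n-1)\le\eta$. The expected number of singly occupied blocks is thus at least $(1-\eta)(m-1)$.

In each such block, the window around $\tau_B$ does not wrap around with probability at least $1-2\eta$, independently of $M_B$. In that case, (3) supplies a vector $v_B$ supported in $B$ that decreases only at the cut $\tau_B$ and has $\Phi(\xi,v_B)=M_B$. The sum of these vectors lies in $K^\uparrow_{\Pi^\circ}$, and their supports are disjoint. Hence
$$
\mathbb EG(\Pi^\circ)\ge(1-\eta)(1-2\eta)(m-1)\mu_{+1}(h).
$$
Take $\eta$ small and then $n/m$ large, and apply Proposition A.3. ∎

For constant $\theta^*$, identity (5) shows that $\hat\Pi$ maximizes $G-\mathrm{pen}$. Since the penalty is nonnegative,
$$
\|\hat\theta-\theta^*\|^2=G(\hat\Pi)\ge G(\hat\Pi)-\mathrm{pen}(\hat\Pi)\ge G(\Pi^\circ)-\mathrm{pen}(\Pi^\circ).
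$$
Taking expectations proves Theorem 3.2. ∎

### A.6 Proof of Theorem 3.3

We first derive an inequality that also covers Theorem 4.3. Let $n\ge3$ and $0<c<\gamma$. Let $\mathrm{pen}(\Pi)=\phi(|\Pi|)$, where $\phi(k)$ is either $c\psi(k)$ or $ck\log n$. Both choices satisfy $\phi\ge c\psi/2$ and the analogue of (7).

Suppose that $\theta^*\in K_{\Pi_0}^\uparrow$, and put $d=\hat\theta-\theta^*$. Take $\Pi^\circ$ from Lemma A.5 with $k$ pieces, where $2\le k\le n/L_\epsilon$. For each $v\in K^\uparrow_{\Pi^\circ}$, the vector $\theta^*+v$ lies in $K^\uparrow_{\Pi^\circ\vee\Pi_0}$. Comparing $\hat\theta$ with these vectors in (1) gives
$$
\Phi(\xi,d)-\phi(|\hat\Pi|)\ge G(\Pi^\circ)-\phi(k)-\phi(|\Pi_0|).
$$
On the other hand, Lemma A.2 with $\theta=\theta^*$ and $\beta=2\gamma/c>1$ gives
$$
\Phi(\xi,d)-\phi(|\hat\Pi|)\le\beta\|d\|^2+\phi(|\Pi_0|)+W/\beta .
$$
Combining the two and taking expectations,
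$$
\frac{2\gamma}c\,\mathbb E\|d\|^2\ge(\gamma-\epsilon)(k-1)\log\frac nk-\phi(k)-\big\{2\phi(|\Pi_0|)+7+6T(\Pi_0,\theta^*)\big\}.\tag{12}
$$

Now let $\phi=c\psi$ and $\epsilon=(\gamma-c)/2$. Fix $L\ge L_\epsilon$ with $\epsilon\log L>c$, and take $k=\lfloor n/L\rfloor$. The first two terms on the right of (12) together equal
$$
(n/L)\big(\epsilon\log L-c+o(1)\big).
$$
If $\Pi_0$ attains $\mathcal R(\theta^*)$, the term in braces is at most $18\mathcal R(\theta^*)$. Multiplying by $c/(2\gamma)<1/2$ proves the theorem. ∎

## Appendix B. Proofs in Section 4

For any $\Pi_0$ and $\theta\in K_{\Pi_0}^\uparrow$, the definition (1) gives the basic inequality
$$
\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+2\langle\xi,\hat\theta-\theta\rangle+\mathrm{pen}(\Pi_0)-\mathrm{pen}(\hat\Pi).\tag{13}
$$

### B.1 Proof of Theorem 4.1

Fix $\theta$, and let $\Pi_0$ attain $\mathcal R(\theta)$. Apply Lemma A.2 in (13) with $\beta=\gamma_n/c<1$. The terms in $\psi(|\hat\Pi|)$ cancel, leaving
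$$
\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\beta\|\hat\theta-\theta\|^2+2c\psi(|\Pi_0|)+W/\beta .
$$
Since $\gamma_n>4.9$ and $\psi\ge1$, the last two terms have total expectation at most $\frac72c\,\mathcal R(\theta)$. Also,
$$
\beta\|\hat\theta-\theta\|^2\le\sqrt\beta\,\|\hat\theta-\theta^*\|^2+\frac\beta{1-\sqrt\beta}\|\theta-\theta^*\|^2 .
$$
Rearranging and using $\beta\le\sqrt\beta$, we obtain
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{\|\theta-\theta^*\|^2}{(1-\sqrt\beta)^2}+\frac{7c\,\mathcal R(\theta)}{2(1-\sqrt\beta)}.
$$
It remains to note that $(1-\sqrt\beta)^{-1}\le2/(1-\beta)=2\Lambda$. ∎

### B.2 Proof of Theorem 4.3

Choose $\Pi_0$ with $\theta^*\in K^\uparrow_{\Pi_0}$, $|\Pi_0|\le m$ and $T(\Pi_0,\theta^*)\le n^{1/3}\mathcal V^{2/3}$. All estimates below are uniform in $\theta^*$.

For the upper bound, fix $\beta\in(0,1)$. Using (9) in (13) with $\theta=\theta^*$ gives
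$$
(1-\beta)\,\mathbb E\|\hat\theta-\theta^*\|^2\le\frac\gamma\beta\max_{1\le k\le n}\big\{\psi(k)-k\log n^{\beta c/\gamma}\big\}+O(n^{1/3}).
$$
Since $k\log(ex/k)\le x$ for all $x,k>0$, the maximum is at most $n^{1-\beta c/\gamma}$.

- If $c>2\sqrt3$, choose $\beta$ with $\beta c/\gamma\ge2/3$. The MSE is then $O(n^{-2/3})$.
- If $c<2\sqrt3$, let $\beta$ be arbitrarily close to one. The MSE is then at most $n^{-c/\gamma+o(1)}$.

For the lower bound, let $c<2\sqrt3$. Fix $q\in(c/\gamma,2/3)$ and $\epsilon>0$ with $(\gamma-\epsilon)q>c$. With $k=\lceil n^{1-q}\rceil$, the right side of (12) is
$$
\big((\gamma-\epsilon)q-c+o(1)\big)\,n^{1-q}\log n-O(n^{1/3}).
$$
Hence the MSE is at least $n^{-q}$ for large $n$. Letting $q\downarrow c/\gamma$ completes the proof. ∎

## Appendix C. Auxiliary lemmas

**Lemma C.1** (Abramson and Pitman, 2011, Theorem 1 and equation (1), for Gaussian increments). Let $\ell_1,\dots,\ell_k$ be the cycle lengths of a uniform random permutation of $[N]$. Let $g_1,g_2,\dots$ be independent standard normal variables, independent of the permutation. For $z\sim N(0,I_N)$, the multiset of pairs (length, value) of the maximal constant blocks of $\hat z$ has the same law as $\{(\ell_j,g_j/\sqrt{\ell_j}):j\le k\}$. Moreover, $k$ is distributed as a sum of independent Bernoulli variables with means $1,1/2,\dots,1/N$. In particular, $\mathbb Er^k=a_N(r)$.

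The cited theorem describes the faces of the concave majorant of a random walk. The form above follows by changing signs, since $\hat z$ lists the slopes of the convex minorant of the partial sums of $z$.

**Lemma C.2** (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6). If $F$ is $1$-Lipschitz and $z\sim N(0,I_N)$, then $\operatorname{Var}F(z)\le1$, and $\mathbb P\{F(z)\ge\mathbb EF(z)+x\}\le e^{-x^2/2}$ for $x\ge0$.

**Lemma C.3.** Let $(S_k)_{k\ge0}$ be a random walk with standard normal steps and $S_0=0$. For $N\ge0$ and $\delta>0$,
$$
\mathbb E\max_{k\le N}S_k\le\sqrt{2N/\pi},\qquad\mathbb E\sup_{k\ge0}(S_k-\delta k)\le\frac1{2\delta}.
$$

*Proof.* Embed the walk in a Brownian motion $B$. The maximum of $B$ on $[0,N]$ has the law of $|B_N|$, and $\sup_{t\ge0}(B_t-\delta t)$ is exponential with rate $2\delta$. ∎
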